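# Negative Ricci Curvature Squares the Score Complexity of Riemannian Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

On a $d$-dimensional manifold of bounded geometry, known guarantees for diffusion sampling use about $d$ score evaluations if the Ricci curvature is nonnegative, and about $d^2T^2$ otherwise, where $T$ is the time horizon. We show that no algorithm can avoid the second factor of $d$. We construct a metric on the $d$-torus that has dimension-free bounds on curvature and injectivity radius, has polylogarithmic diameter, and mixes by time $T$. On it, every sampler needs $\tilde\Omega(d^2T)$ score evaluations when the score error is comparable to the target error. We also give a sampler that attains this bound at fixed accuracy. More generally, under $\mathrm{Ric}\ge-K$ and a corresponding diameter bound, the optimal number of evaluations is $\tilde\Theta(d(1+KT))$. Finally, under a time-averaged score guarantee, generating a single point can take $\tilde\Omega(d^2T)$ evaluations, and $\Omega(\sqrt d)$ even on a flat torus.

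## 1 Introduction

A Riemannian diffusion model noises data by Brownian motion on a manifold and generates samples by reversing this process with a learned score (De Bortoli et al., 2022; Huang et al., 2022). Each score evaluation is a pass through a neural network, so their number is the usual measure of cost.

Liu and Huang (2026) separated this cost from the cost of simulating Brownian motion. On manifolds of bounded geometry, and for small $\epsilon$, they reach KL error $\epsilon^2$ with $\tilde O(d/\epsilon^2)$ evaluations if $\mathrm{Ric}\ge0$, and with $\tilde O(d^2T^2/\epsilon^2)$ evaluations in general. In their Appendix C they take the gap as evidence that nonnegative Ricci curvature makes sampling easier.

A gap between two upper bounds does not establish this. The geometry is known to the sampler. If geometric computation is free, one might expect a better algorithm to cancel the effect of curvature, as the Ricci term in the evolution of the score is known and linear. In Euclidean space no distribution needs more than $\tilde O(d)$ evaluations. We therefore ask:

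*With unlimited computation on a known manifold that mixes quickly, can curvature alone force more score evaluations?*

It can, and we determine the factor up to logarithms.

**Our Contributions.**

- We prove a lower bound of $\tilde\Omega(d^2T)$ evaluations for all adaptive randomized samplers on a torus of bounded curvature (Theorem 5.1). For $T=1$ this manifold mixes in unit time and requires $d^{2-o(1)}$ evaluations.
- We give a sampler that uses $\tilde O((d+D\sqrt{dK})(1+KT)/\epsilon^2)$ evaluations, assuming only $\mathrm{Ric}\ge-K$ and diameter at most $D$ (Theorem 4.1). It lowers the power of $T$ in the general bound from two to one, and holds at every accuracy.
- Together with a lower bound on flat tori (Theorem 5.2), these results identify the complexity at fixed accuracy as $\tilde\Theta(d(1+KT))$ (Corollary 5.3).
- We show that low intrinsic dimension does not remove the cost: polynomial lower bounds hold for point masses (Theorem 5.4).

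| | Geometry | Upper bound | Lower bound |
|---|---|---|---|
| Chen et al. (2026a,b); Wang and Zhang (2026) | Euclidean | $\tilde O(d)$ | $\Omega(d)$ |
| Xu et al. (2026) | bounded | $\mathrm{poly}(d,T,\delta^{-1})/\epsilon^2$ | – |
| Liu and Huang (2026), small $\epsilon$ | bounded, $\mathrm{Ric}\ge0$ | $\tilde O(d/\epsilon^2)$ | – |
| Liu and Huang (2026), small $\epsilon$ | bounded | $\tilde O(d^2T^2/\epsilon^2)$ | – |
| **This paper** | $\mathrm{Ric}\ge0$ | $\tilde O(d/\epsilon^2)$ | $\Omega(d)$ |
| **This paper** | bounded, polylogarithmic diameter | $\tilde O((d+d^2T)/\epsilon^2)$ | $\tilde\Omega(d+d^2T)$ |

*Table 1: Score evaluations when the score error is comparable to the target error $\epsilon$.*

## 2 Related Works

**Query Complexity in Euclidean Space.** Benton et al. (2024) and Conforti et al. (2025) proved upper bounds nearly linear in $d$, and Chen et al. (2026a) made the dependence on accuracy polylogarithmic. Xun and Price (2026) proved a $\tilde\Omega(\sqrt d)$ lower bound by hiding a random code. Wang and Zhang (2026) and Chen et al. (2026b) then showed that the complexity is $\tilde\Theta(\sqrt d+d\epsilon_{\rm score}^2/\epsilon^2)$.

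The last two works are the closest to our lower bound. We take two devices from them: hiding a component of mass about $\epsilon^2$, and capping the contribution of each codeword so that informative queries are rare. In our proof the code is a random lattice built into the manifold, and the error from capping is controlled by an energy identity for the heat equation. The main new ingredient is a metric that takes the bound past $d$. Averaging periodic Gaussians over random lattices is familiar from coding theory (Ling et al., 2014).

**Riemannian Diffusion Models.** De Bortoli et al. (2022) gave Wasserstein guarantees, Xu et al. (2026) gave the first polynomial guarantee, and Liu and Huang (2026) obtained the rates in Table 1. These are all upper bounds. Our upper bound follows Conforti et al. and Liu and Huang in summing changes of Fisher information. It moves the score by damped parallel transport, which comes from derivative formulas for heat semigroups (Elworthy and Li, 1994).

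## 3 Problem Formulation: Score Queries on a Manifold

### 3.1 The Forward Process

Let $(\mathcal M,g)$ be a closed connected $d$-dimensional Riemannian manifold with normalized volume $u$. Densities are taken with respect to $u$. Let $p_t$ be the law at time $t$ of Brownian motion, with generator $\frac12\Delta$, started from the data distribution $p_0$. Given $0<\delta<T$, the task is to sample from $p_\delta$.

We use $\mathrm{Hel}(p,q)^2=\int(\sqrt p-\sqrt q)^2$. Since $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{Hel}^2\le2\mathrm{TV}$, lower bounds for Hellinger accuracy give lower bounds for both other criteria.

### 3.2 Samplers and Score Error

A score estimate is a family of measurable vector fields $\hat s_t$, indexed by forward time $t\in(0,T]$. Put
$$\mathrm{err}(t)=\mathbb E_{p_t}\|\hat s_t-\nabla\log p_t\|^2 .$$

**Definition 3.1 (Sampler).** An $N$-query sampler is a randomized algorithm that knows $(\mathcal M,g)$, $T$ and $\delta$. It adaptively chooses at most $N$ pairs $(t,x)$, receives $\hat s_t(x)$ for each, and outputs a point of $\mathcal M$. All other computation is free. We write $q$ for the law of its output.

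**Definition 3.2 (Score error).** The estimate is $\epsilon_{\rm score}$-accurate

- *on the grid* $T=t_0>\dots>t_N=\delta$ if $\sum_{k<N}(t_k-t_{k+1})\,\mathrm{err}(t_k)\le\epsilon_{\rm score}^2$;
- *on average* if $\int_0^T\mathrm{err}(t)\,dt\le\epsilon_{\rm score}^2$;
- *uniformly* if $\mathrm{err}(t)\le\epsilon_{\rm score}^2/T$ for every $t\in(0,T]$.

The first is the assumption of Liu and Huang. Uniform accuracy implies the other two, on every grid. Our upper bound needs only grid accuracy, while our main lower bounds hold even under uniform accuracy.

## 4 Convergence Rate under a Ricci Lower Bound

Suppose $\mathrm{Ric}\ge-K$ with $K\ge0$. Let $v(t)=\int_0^te^{Ks}ds$, and choose $T=t_0>\dots>t_N=\delta$ so that the numbers $v(t_k)$ form a geometric progression.

**Algorithm 1.** Draw $Y\sim u$. For $k=0,\dots,N-1$, set $\xi=\hat s_{t_k}(Y)$ and run
$$dY=\xi\,ds+dB,\qquad \mathrm D\xi=-\left(\tfrac12\mathrm{Ric}^\sharp+K\right)\xi\,ds \tag{1}$$
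for time $t_k-t_{k+1}$. Return $Y$.

Here $\mathrm D$ is the differential in a frame parallel along $Y$. Simulating (1) requires no further score evaluations. It plays the role of the exact simulation oracle of Liu and Huang, with the score extended along the path instead of over a chart.

**Theorem 4.1.** *Let $\mathrm{Ric}\ge-K$, and let the estimate be $\epsilon_{\rm score}$-accurate on the grid above. For every $p_0$ and $N\ge1$, Algorithm 1 satisfies*
$$\mathrm{KL}(p_\delta\|q)\le\mathrm{KL}(p_T\|u)+\frac{\epsilon_{\rm score}^2}2+\frac{2\,(KT+\log(T/\delta))}{N}\,\mathrm{KL}(p_{\delta/2}\|u).$$
*If $\mathrm{diam}(\mathcal M)\le D$, then $\mathrm{KL}(p_{\delta/2}\|u)\le d\log(e+2D^2/\delta)+2D\sqrt{dK}$.*

The proof is in Appendix B. For $K=0$ the theorem gives $\tilde O(d/\epsilon^2)$ evaluations, without the terms $d^2T/\epsilon$ and $d^{7/3}T/\epsilon^{2/3}$ in the bound of Liu and Huang. We need this to compare the two geometries at fixed accuracy. Bounded curvature gives $K=O(d)$, and hence $\tilde O((d+d^2T)/\epsilon^2)$ evaluations when $D$ is polylogarithmic.

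## 5 Lower Bounds for All Samplers

Throughout this section $c,C>0$ are universal constants, and $d$ exceeds a universal constant. The norms of the curvature tensor $R$ and its derivatives are operator norms.

**Theorem 5.1.** *Let $0<\epsilon_{\rm score}\le\epsilon\le\frac14$ and $L=\log(d(1+T)/\epsilon)$. Assume $L\le d^{1/4}$ and $T\ge L^9/d$. There is a metric on the $d$-torus with the following properties.*

1. *$\|\nabla^jR\|\le C$ for $0\le j\le4$, the injectivity radius is at least $c$, and the diameter is at most $CL^3$. In particular, $\mathrm{Ric}\ge-Cd$.*
2. *$\mathrm{KL}(p_T\|u)\le\epsilon^2/4$ for every $p_0$.*
3. *Let $\delta\le T/(4L^4)$. If an $N$-query sampler achieves $\mathrm{Hel}(p_\delta,q)\le\epsilon$ for every $p_0$ and every uniformly $\epsilon_{\rm score}$-accurate estimate, then*
$$N+1\ge c\,\frac{\epsilon_{\rm score}^2}{\epsilon^2}\cdot\frac{d^2T}{L^{28}}.$$

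The hard inputs are the images of one known distribution under isometries of the manifold. On a flat torus the same argument gives the Euclidean order, within all the geometric assumptions of Liu and Huang.

**Theorem 5.2.** *Let $0<\epsilon_{\rm score}\le\epsilon\le\frac14$, $\log(1/\epsilon)\le d^{1/4}$, $T=12/d$ and $\delta\le1/(32d)$. There is a flat $d$-torus with diameter at most $4$ and injectivity radius at least $\frac14$ on which property 2 holds, and on which every sampler with the guarantee in property 3 has $N+1\ge c\,d\,\epsilon_{\rm score}^2/\epsilon^2$.*

Rescaling these examples covers all values of $K$.

**Corollary 5.3.** *Fix $\epsilon_{\rm score}=\epsilon\in(0,\frac14]$, and let $d$ be large in terms of $\epsilon$. Let $K\ge0$, $\ell=\log(d(1+KT))\le d^{1/5}$ and $\delta\le T/\ell^5$. Consider the manifolds that satisfy property 2 and*
$$\mathrm{Ric}\ge-K,\qquad\mathrm{diam}(\mathcal M)\le\ell^6\sqrt{dT/(1+KT)}.$$
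*Over this class, the optimal worst-case number of queries that guarantees $\mathrm{KL}(p_\delta\|q)\le\epsilon^2$ from uniformly accurate estimates is*
$$\tilde\Theta\big(d\,(1+KT)\big),$$
*where $\tilde\Theta$ hides constants depending on $\epsilon$ and powers of $\ell$ and $\log(T/\delta)$.*

In $\mathbb R^d$, one exact score evaluation determines a point mass. With inexact scores, the cost is governed by the intrinsic dimension of the data (Chen et al., 2026a,b). This adaptivity can fail on manifolds, even flat ones.

**Theorem 5.4.** *Let $0<\epsilon_{\rm score}\le1$. Consider $N$-query samplers that achieve $\mathrm{TV}(p_\delta,q)\le\frac14$ whenever $p_0$ is a point mass and the estimate is $\epsilon_{\rm score}$-accurate on average.*

- *For $T,\delta$ as in Theorem 5.2, there is a flat torus with the same geometric bounds on which $N+1\ge c\,\epsilon_{\rm score}^8\sqrt d$.*
- *For $T,\delta,L$ as in Theorem 5.1 with $\epsilon=\frac14$, there is a torus with properties 1 and 2 on which $N+1\ge c\,\epsilon_{\rm score}^8\,d^2T/L^{20}$.*

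Appendix A explains the mechanism, and Appendices C–E give the proofs.

**Remark on the Scope.** The diameter in Theorem 5.1 is polylogarithmic, whereas Liu and Huang take it to be constant. Their general bound and ours are polynomial in the diameter, so this changes them only by logarithmic factors. Our upper and lower bounds match at fixed accuracy and differ by $\epsilon^{-2}$ as $\epsilon_{\rm score}=\epsilon\to0$. As in Euclidean space, the lower bound weakens when the scores are much more accurate than the required output.

## 6 Conclusion

A Ricci lower bound $-K$ multiplies the worst-case number of score evaluations by $1+KT$, up to logarithms, and no amount of Brownian-motion simulation removes this factor. Two metrics on the same torus, both of bounded curvature and both mixing by time one, have complexities $\tilde\Theta(d)$ and $\tilde\Theta(d^2)$. It remains open whether the separation holds with constant diameter, and what the complexity is under negative curvature when the scores are exact.

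# Appendix

## Notations

Universal constants $c,C$ may differ between occurrences. On $\mathbb R^m$, $dy$ denotes Lebesgue measure **normalized so that the unit ball has measure one**. Lattices have covolume one for this measure, and a *random lattice* is drawn from the invariant probability measure on such lattices.

The density of $\mathcal N(0,aI_m)$ with respect to $dy$ is $\phi_a(y)=(2a)^{-m/2}e^{-|y|^2/2a}/\Gamma(\frac m2+1)$. For $m\ge3$, direct integration and Stirling's bound give
$$\int_0^\infty\phi_a(y)\,da=\frac{2|y|^{2-m}}{m(m-2)},\qquad\sup_{a>0}\phi_a(y)\le\frac{|y|^{-m}}{\sqrt m}. \tag{2}$$

We write $H_t$ for the heat kernel. A *supersolution* is a smooth function with $(\partial_t-\frac12\Delta)f\ge0$.

## A Where the Factor $d^2$ Comes From

This section is informal and is not used in the proofs.

Consider a ball of radius nearly one, around an unknown point $z$, that fills a small fraction $\alpha$ of a lattice torus. A blind query lands in it with probability $\alpha$. By the first formula in (2), Brownian motion finds it at rate about $\alpha d^2$. So if the reverse process has a time window of length $\tau$ in which to find $z$, it needs the score only inside a ball with $\alpha\approx1/(d^2\tau)$. An adversary can erase the score elsewhere, and the sampler must then make about $d^2\tau$ queries.

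A flat lattice torus forgets $z$ in time $O(1/d)$. Thus $\tau\lesssim1/d$, and the argument stops at $d$.

To lengthen the window, we make the torus a fibre over a circle. Over one part of the circle the fibre is very large, so motion in it is nearly frozen. A volume barrier holds the forward process there for a random time of order $T$. The process then slides quickly to the part that carries almost all the volume, where the fibre is small and $z$ is forgotten. The circle coordinate equilibrates before $z$ is forgotten, so it does not tell the sampler where to look. Shrinking nearly $d$ fibre directions at unit rate requires only bounded sectional curvature, but produces Ricci curvature of order $-d$, up to logarithms.

## B Proof of Theorem 4.1

### B.1 Error over One Step

Let $I(t)=\mathbb E_{p_t}\|\nabla\log p_t\|^2$. Consider the true reverse process on the $k$-th interval:
$$dY_s=S_s\,ds+dB_s,\qquad S_s=\nabla\log p_{t_k-s}(Y_s),\qquad Y_0\sim p_{t_k}.$$
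The function $f=\log p_t$ satisfies $\partial_tf=\frac12(\Delta f+\|\nabla f\|^2)$. Itô's formula and the identity $\Delta\nabla f-\nabla\Delta f=\mathrm{Ric}^\sharp\nabla f$ give
$$\mathrm DS_s=\tfrac12\mathrm{Ric}^\sharp S_s\,ds+\nabla^2\log p_{t_k-s}\,dB_s .$$

Let $\xi_s$ solve the second equation of (1) along this path, with $\xi_0=\hat s_{t_k}(Y_0)$. Given $Y_0$, all these quantities are bounded. The Ricci terms cancel in $d\langle S_s,\xi_s\rangle$, so $e^{Ks}\langle S_s,\xi_s\rangle$ is a martingale. Also $\frac d{ds}\|\xi_s\|^2\le-K\|\xi_s\|^2$. Therefore
$$\begin{aligned}\mathbb E\|S_s-\xi_s\|^2&\le I(t_k-s)+e^{-Ks}\,\mathbb E\big[\|\xi_0\|^2-2\langle S_0,\xi_0\rangle\big]\\&=I(t_k-s)-e^{-Ks}I(t_k)+e^{-Ks}\mathrm{err}(t_k).\end{aligned}\tag{3}$$
This computation applies to any time interval. Taking $\xi_0=S_0$ shows that $e^{-Kt}I(t)$ is nonincreasing.

### B.2 Summing over the Steps

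Define $J$ by $J(v(t))=e^{-Kt}I(t)$, and put $v_k=v(t_k)$. Apply Girsanov's theorem on each interval, conditionally on its starting point. The chain rule for KL and (3) give
$$\mathrm{KL}(p_\delta\|q)\le\mathrm{KL}(p_T\|u)+\frac{\epsilon_{\rm score}^2}2+\frac12\sum_{k<N}\int_{v_{k+1}}^{v_k}\big(J(v)-J(v_k)\big)\,dv .$$

Let $\omega=v_k/v_{k+1}$. Since $J$ is nonincreasing, the sum is at most
$$\int_{v_N}^\infty\big(J(v)-J(\omega v)\big)dv\le(1-\omega^{-1})\Big(\int_{v_N}^\infty J+v_NJ(v_N)\Big)\le2\log\omega\int_{v_N/2}^\infty J .$$
Convexity of $v$ gives $v_N/2\ge v(\delta/2)$. Hence the last integral is at most $\int_{\delta/2}^\infty I(t)\,dt=2\,\mathrm{KL}(p_{\delta/2}\|u)$. Finally,
$$N\log\omega=\log\frac{v(T)}{v(\delta)}\le KT+\log\frac T\delta .$$
This proves the first claim. The second is Lemma F.1. ∎

## C Hiding the Score outside a Small Ball

Let $\mathcal B$ be a closed connected Riemannian manifold, possibly a point, and let $r>0$ be smooth on $\mathcal B$. Equip $\widetilde{\mathcal M}=\mathcal B\times\mathbb R^m$ with the metric $g_{\mathcal B}+r(b)^2|dy|^2$, and let $\mathcal M=\widetilde{\mathcal M}/\Lambda$ for a lattice $\Lambda$. Translations in $y$ are isometries. The normalized volume is $u=\nu(db)\,dy$, where $\nu\propto r^m\,\mathrm{vol}_{\mathcal B}$ is a probability measure.

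Let $P_t$ be the density, with respect to $\nu(db)\,dy$, of Brownian motion on $\widetilde{\mathcal M}$ started at a point $(b_0,0)$. We also allow an average of such densities over a bounded range of forward time shifts. The function $P$ does not depend on $\Lambda$. Since $\widetilde{\mathcal M}$ covers a closed manifold, $P_t$ and its derivatives have Gaussian decay in $y$, locally uniformly in $t>0$. This justifies the lattice sums and integrations by parts below.

**Definition C.1.** Let $G,Z\ge1$ and $0<\tau\le T$. We call $P$ *$(G,Z,\tau)$-thin* if

- (T1) $P_t(b,y)\le G^{-1}\min\{|y|,1\}^{-m}$ for all $t\le2T$, all $b$, and $|y|\ge\frac12$;
- (T2) $\int_{|y|\ge1/2}P_t(b,y)\,dy\le Z$ for all $t\le2T$ and all $b$;
- (T3) $P_t$ gives mass at least $\frac12$ to $\{|y|\le\frac12\}$ for all $t\le2\tau$.

For $\beta\in(0,1)$, define two heat flows of probability measures on $\mathcal M$:
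$$p_t(b,y)=1-\beta+\beta\sum_{\lambda\in\Lambda}P_t(b,y+\lambda),\qquad p^\tau_t=\frac1\tau\int_0^\tau p_{t+s}\,ds. \tag{4}$$
For $\alpha\in[2^{-m},1]$, let $U\subset\mathcal M$ be the image of $\mathcal B\times\{|y|\le\alpha^{1/m}\}$.

**Lemma C.2.** *Let $P$ be $(G,Z,\tau)$-thin and put $\theta=1/(G\alpha)$. There are vector fields $s^0_t$ and $s^\tau_t$, invariant under translations in $y$, such that with probability at least $\frac12$ over a random lattice,*
$$\int_0^T\!\!\int_{\mathcal M\setminus U}\|\nabla\log p_t-s^0_t\|^2p_t\,du\,dt\le\frac{C\beta^2\theta Z^2}{(1-\beta)^3}, \tag{5}$$
$$\sup_{0<t\le T}\int_{\mathcal M\setminus U}\|\nabla\log p^\tau_t-s^\tau_t\|^2p^\tau_t\,du\le\frac{C\beta^2\theta Z^2}{(1-\beta)^3}\cdot\frac T{\tau^2}. \tag{6}$$

*Proof.* Choose a smooth, concave, nondecreasing $\chi:[0,\infty)\to[0,2\theta]$ that is the identity on $[0,\theta]$. Put
$$Q=\chi(P),\qquad h(b,y)=\sum_{\lambda\in\Lambda}Q(b,y+\lambda),\qquad\bar h(b)=\int_{\mathbb R^m}Q(b,y)\,dy,\qquad f=h-\bar h .$$
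Since $(\partial_t-\frac12\Delta)Q=-\frac12\chi''(P)\|\nabla P\|^2\ge0$, both $Q$ and $\bar h$ are supersolutions. Each has mass at most one, and neither depends on $\Lambda$. For $t\le2T$, (T1) gives $p=1-\beta+\beta h$ outside $U$, and (T2) gives $\bar h\le2\theta\alpha+Z\le3Z$.

*Energy bounds.* If $\varphi$ is one of these supersolutions and $0\le\varphi\le a$, then
$$\frac d{dt}\int(2a\varphi-\varphi^2)\ge\int(a-\varphi)\Delta\varphi=\int\|\nabla\varphi\|^2,$$
while $0\le\int(2a\varphi-\varphi^2)\le2a$. Hence
$$\int_0^{2T}\!\!\int_{\widetilde{\mathcal M}}\|\nabla Q\|^2\le4\theta,\qquad\int_0^{2T}\!\!\int_{\mathcal B}\|\nabla\bar h\|^2\le6Z. \tag{7}$$

*Averaging over the lattice.* Fix $(t,b)$. Apply the variance identity of Lemma F.2 to $Q$, and to the components of $\nabla Q$ in a translation-invariant orthonormal frame. This gives
$$\mathbb E\int_{\mathbb R^m/\Lambda}f^2\,dy=\int Q^2\,dy\le6\theta Z,\qquad\mathbb E\int_{\mathbb R^m/\Lambda}\|\nabla f\|^2dy=\int\|\nabla Q\|^2dy .$$
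With all time integrals over $(0,2T]$, define
$$X_1=\iint\|\nabla f\|^2du\,dt,\qquad X_2=\iint f^2\|\nabla\bar h\|^2du\,dt,$$
$$X_3=\int_{\mathcal M}\Big(\int f^2dt\Big)\Big(\int\|\nabla\bar h\|^2dt\Big)du .$$
By (7), their expectations are at most $4\theta$, $36\theta Z^2$ and $72T\theta Z^2$. So $X_1+X_2+X_3/T\le C\theta Z^2$ with probability at least $\frac12$.

*The invariant fields.* Let $s^0=\nabla\log(1-\beta+\beta\bar h)$. Outside $U$ we have $\nabla p-p\,s^0=\beta(\nabla f-fs^0)$. Moreover $p\ge1-\beta$ and $\|s^0\|\le\|\nabla\bar h\|/(1-\beta)$. Thus, outside $U$,
$$\|\nabla\log p-s^0\|^2p\le\frac{2\beta^2}{(1-\beta)^3}\big(\|\nabla f\|^2+f^2\|\nabla\bar h\|^2\big). \tag{8}$$
Integrating gives (5).

For (6), define $s^\tau$ in the same way from the average of $\bar h$ over $[t,t+\tau]$. Then (8) holds with $p,f,\bar h$ replaced by their time averages. By Jensen's inequality, for every $t\le T$ the bracket integrates over $\mathcal M$ to at most $X_1/\tau+X_3/\tau^2$. ∎

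**Lemma C.3.** *Suppose an estimate $\hat s$ agrees outside $U$ with a translation-invariant field. For $z\in\mathbb R^m/\Lambda$, let $\hat s^z$ and $U_z$ be the translates by $z$, and let $q^z$ be the output law of an $N$-query sampler given $\hat s^z$. Then $q^z(U_z)\le(N+1)\alpha$ for some $z$.*

*Proof.* Run the sampler with replies from the invariant field. This produces at most $N$ query points and one output. For an independent uniform $z$, each of these points lies in $U_z$ with probability at most $\alpha$. If none does, the run with $\hat s^z$ and the same randomness is identical, and its output lies outside $U_z$. Hence $\mathbb E_z\,q^z(U_z)\le(N+1)\alpha$. ∎

## D Construction of the Curved Torus

We work under the assumptions of Theorem 5.1. Since $L\ge\log d$, we may treat $L$ as larger than any fixed constant. Put
$$m=\lfloor d/L\rfloor,\qquad n=d-1-m,\qquad\tau=\frac T{4L^4},\qquad a_0=\frac1{dL}.$$

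### D.1 The Volume Profile

For $\gamma\in[0,\frac23]$ and $w\in\mathbb R/2\pi\mathbb Z$, let
$$V(w)=d\,(1-\cos w+\gamma\sin^2w).$$
This is a concave polynomial of degree at most two in $\cos w$. It satisfies $0\le V\le3d$, $|V'|\le3d$, $V(\frac\pi2)\le\frac53d$ and $V(\pi)=2d$. For $x\in[0,\pi]$, put
$$S(x)=\int_0^xe^V,\qquad F(x)=\int_x^\pi e^{-V},\qquad\mathsf B=\sup_{\pi/2\le x\le\pi}F(x)\int_{\pi/2}^xe^V .$$

We have $V(w)-V(x)=d(\cos x-\cos w)(1+\gamma\cos x+\gamma\cos w)$. If $0\le x\le w\le\pi$ and $x\le\frac\pi2$, this lies between $cd(w^2-x^2)$ and $Cd(w^2-x^2)$. Therefore
$$S(x)\le\frac{Ce^{V(x)}}{\sqrt d+d\,x},\qquad F(x)\le\frac{Ce^{-V(x)}}{\sqrt d+d\,x}\qquad(0\le x\le\tfrac\pi2). \tag{9}$$

**Lemma D.1.** *There is $\gamma\in[0,\frac23]$ with $\mathsf B=T/L^6$. For this $\gamma$, $SF\le2\mathsf B$ on $[\frac\pi2,\pi]$, and*
$$\mathcal T:=\iint_{0<x<w<\pi}e^{V(x)-V(w)}\,dx\,dw\le CL^2\mathsf B .$$

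*Proof.* A maximizer $w^*\in[0,\pi]$ of $V$ satisfies $w^*\ge\frac\pi2+\frac19$. In the definition of $\mathsf B$, take $x=\min\{w^*,\pi-1/d\}$ and keep only the intervals $[x-1/d,x]$ and $[\pi-1/d,\pi]$. This gives
$$\mathsf B\ge c\,d^{-2}e^{\max V-2d}. \tag{10}$$
For $\gamma=\frac23$ we have $\max V=2d+d/24$, so $\mathsf B\ge e^{cd}$. For $\gamma=0$, the product $SF$ is symmetric about $\frac\pi2$, so (9) gives $\mathsf B\le C/d$. Since $L^3/d\le T/L^6\le e^L$, continuity gives the required $\gamma$. On $[\frac\pi2,\pi]$, (9) then yields $SF\le\mathsf B+C/d^2\le2\mathsf B$.

Let $x_1\in(\frac\pi2,\pi)$ solve $V(x_1)=2d-1$. By concavity and (10), $2d-1\le V\le2d+CL$ on $[x_1,\pi]$. We split $\mathcal T$ into three parts.

Pairs with $x\ge x_1$ contribute
$$\int_{x_1}^\pi S'F\le2\mathsf B\log\frac{S(\pi)}{S(x_1)}\le CL\mathsf B,$$
because $S(x_1)\ge ce^{2d}/d$. Pairs with $x<x_1<w$ contribute $S(x_1)F(x_1)\le2\mathsf B$.

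For $x<w\le x_1$, concavity gives $V(w)-V(x)\ge\zeta(\cos x-\cos w)$, where $\zeta=1/(1+\cos x_1)\in[1,d]$. Since
$$\cos x-\cos w\ge c(w-x)\min\{w+x,\,2\pi-w-x\},$$
these pairs contribute at most $C\log(e\zeta)/\zeta\le CL/\zeta$.

It remains to bound $1/\zeta$. On the range $-1\le\cos w\le-1+1/\zeta$, the polynomial $V-2d$ has degree at most two and is bounded by $CL$. Its slope in $\cos w$ is therefore at most $CL\zeta$ there. Hence $|V-2d|\le1$ for $\pi-w\le c(L\zeta)^{-1/2}$. Taking $x$ at the midpoint of this interval gives $\mathsf B\ge c/(L\zeta)$. So the third part is at most $CL^2\mathsf B$. ∎

### D.2 The Metric

Fix a smooth even function $\psi:\mathbb R/2\pi\mathbb Z\to[0,1]$ that equals $0$ for $|w|\le1$ and $1$ for $\frac\pi2\le|w|\le\pi$. Define
$$r=L^3e^{L\psi},\qquad\tilde r=\exp\frac{C_*-V-m\log r}{n},\qquad C_*=\max(V+m\log r).$$
Then $1\le\tilde r\le C$. Take good lattices $\Lambda\subset\mathbb R^m$ and $\Lambda'\subset\mathbb R^n$, in the sense of Lemma F.2, and let
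$$\mathcal M=(\mathbb R/2\pi\mathbb Z)\times(\mathbb R^n/\Lambda')\times(\mathbb R^m/\Lambda),\qquad g=L^2dw^2+\tilde r(w)^2|dy'|^2+r(w)^2|dy|^2 .$$
This has the form of Appendix C, with $\mathcal B$ the product of the first two factors. The volume density is proportional to $e^{-V}$, and
$$\Delta=L^{-2}(\partial_w^2-V'\partial_w)+\tilde r^{-2}\Delta_{y'}+r^{-2}\Delta_y .$$

Consequently, the coordinate $W_t=|w_t|$ of Brownian motion is a reflected diffusion on $[0,\pi]$ with generator $\frac1{2L^2}(\partial_w^2-V'\partial_w)$. Its stationary law is $\nu_1\propto e^{-V}dw$, and (9) gives $\nu_1([0,1])\ge1-e^{-cd}$. Given the path of $w$, the other two coordinates are independent Brownian motions run on the clocks
$$A_t=\int_0^tr(W_s)^{-2}ds,\qquad A'_t=\int_0^t\tilde r(W_s)^{-2}ds\ge ct\ge cL^6A_t. \tag{11}$$

**Lemma D.2.** *Property 1 of Theorem 5.1 holds.*

*Proof.* The diameter is at most $\pi L+C+4L^3$, since one can move in the fibres at $w=0$ after travelling there and back along the circle, at the cost of at most another $\pi L$. In total it is at most $CL^3$.

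Use arclength $s=Lw$, and write $g=ds^2+g_1+g_2$ with warping functions $f_1=r$ and $f_2=\tilde r$. Each $s$-derivative of $\log f_i$ of fixed positive order is bounded by a universal constant. The curvature tensor of a doubly warped product with flat fibres is a combination of Kulkarni–Nomizu products of $ds^2,g_1,g_2$. Its coefficients are fixed multiples of $f_i''/f_i$ and $f_i'f_j'/(f_if_j)$. Moreover,
$$\nabla ds=\sum_i\frac{f_i'}{f_i}g_i,\qquad(\nabla_Xg_i)(Y,Y')=-\frac{f_i'}{f_i}\big(g_i(X,Y)\,ds(Y')+g_i(X,Y')\,ds(Y)\big).$$
Thus, for $j\le4$, $\nabla^jR$ is a sum of a bounded number of tensor products of $ds,g_1,g_2$, with bounded coefficients. Each such product has operator norm at most one.

Noncontractible loops have length at least $\frac12$. A contractible closed geodesic would lift to a closed geodesic of the universal cover. There $r^2\dot y$ and $\tilde r^2\dot y'$ are conserved, so closedness forces both to vanish. Then $\dot w$ is constant and must vanish too. Klingenberg's lemma (Petersen, 2016) bounds the injectivity radius below by the smaller of $\pi/\sqrt C$ and half the length of the shortest closed geodesic. ∎

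### D.3 Equilibration on the Fibre Clock

Let $\widetilde W_a=W_{A^{-1}(a)}$. This diffusion is reversible for
$$\mu(dw)=\mathsf z^{-1}e^{-2L\psi-V}dw,\qquad\mathsf z\asymp d^{-1/2},$$
and its Dirichlet form is $\mathcal E(f)=\frac{L^4}{2\mathsf z}\int_0^\pi f'^2e^{-V}dw$. Since $\nu_1([0,1])\ge\frac12$, we have $\mu\le2\nu_1$ and $r^2\mu\le2L^6\nu_1$. Let $k(a)$ be the supremum of the transition density of $\widetilde W_a$ with respect to $\mu$.

**Lemma D.3.** *We have $k(a)\le1+e^{Cd}a^{-1/2}$ for all $a>0$, and $k(a)\le C$ for $a\ge a_0$.*

*Proof.* Let $\Pi_a$ be the semigroup of $\widetilde W$, with norms taken in $L^p(\mu)$. The densities in $\mu$ and $\mathcal E$ are at least $e^{-Cd}$, so
$$\|f\|_\infty^2\le\|f\|_2^2+2\int|ff'|\,dw\le\|f\|_2^2+e^{Cd}\|f\|_2\,\mathcal E(f)^{1/2}.$$
The first claim follows from $\mathcal E(\Pi_{a/2}f)\le\|f\|_2^2/a$ and $k(a)\le\|\Pi_{a/2}\|_{2\to\infty}^2$.

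For the second claim we use the criterion of Bobkov and Götze (1999), in the two-measure form of Barthe and Roberto (2003). Let $x_0$ be the median of $\mu$. Put $I_x=[0,x]$ for $x<x_0$ and $I_x=[x,\pi]$ for $x>x_0$, and let $\Upsilon(s)=s\log(1+e^2/s)$, an increasing function. For a form $\mathcal E(f)=\int f'^2\varrho\,dw$, the criterion gives $\mathrm{Ent}_\mu(f^2)\le c_{\rm LS}\mathcal E(f)$ with $c_{\rm LS}\le C\sup_x\Upsilon(\mu(I_x))\,|\int_{x_0}^x\varrho^{-1}|$. In our case,
$$c_{\rm LS}\le CL^{-4}\sup_x\ \mathsf z\,\Upsilon(\mu(I_x))\,|S(x)-S(x_0)|.$$

We have $x_0\asymp d^{-1/2}$, by (9) and because the density of $\mu$ is at most $C\sqrt d$. The expression under the supremum is at most $C/d$ in each of three ranges.

- For $x<x_0$, use $S(x_0)\le C/\sqrt d$.
- For $x_0<x\le\frac\pi2$, (9) gives $\mu(I_x)\le Ce^{-V(x)}/(1+\sqrt d\,x)$. Hence $\Upsilon(\mu(I_x))\le Ce^{-V(x)}(1+\sqrt d\,x)$. Multiply by the bound on $S$ in (9).
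- For $x>\frac\pi2$, Lemma D.1 gives $\mathsf z\,\mu(I_x)S(x)\le2\mathsf Be^{-2L}\le d^{-2}$. Insert this bound on $\mu(I_x)$ into $\Upsilon$. The logarithm is at most $Cd$, because $S\le e^{Cd}$.

Thus $c_{\rm LS}\le C/(dL^4)$. Hypercontractivity (Gross, 1975) states that $\|\Pi_a\|_{p\to p'}\le1$ when $p'-1\le e^{4a/c_{\rm LS}}(p-1)$. It gives $\|\Pi_{a_0/4}\|_{1+1/d\to2}\le1$. By interpolation and the first claim,
$$\|\Pi_{a_0/4}\|_{1\to1+1/d}\le k(a_0/4)^{1/(d+1)}\le C.$$
Hence $k(a_0)\le\|\Pi_{a_0/2}\|_{1\to2}^2\le C$, and $k$ is nonincreasing. ∎

### D.4 The Heat Kernel Is Thin

**Lemma D.4.** *The heat kernel $P$ of $\mathcal B\times\mathbb R^m$, started at $(w,y',y)=(\pi,0,0)$, is $(G,Z,\tau)$-thin with $G=c\,d^2T/L^{12}$ and $Z=CL^4$.*

*Proof.* **The exit time.** Let $\sigma$ be the time at which $W$ first hits $\frac\pi2$. For a regular diffusion started at a reflecting endpoint, the hitting time of the other endpoint is a sum of independent exponential variables, whose rates are the Neumann–Dirichlet eigenvalues of minus the generator (Kent, 1980). So the density of $\sigma$ is bounded by the smallest eigenvalue. The test functions $w\mapsto\int_{\pi/2}^{\min\{w,x\}}e^V$ show that this eigenvalue is at most $1/(2L^2\mathsf B)=1/(8\tau)$.

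Before time $\sigma$, the function $r$ is constant and equal to $r_1=L^3e^L$. Put $\eta=a_0/d$, and note that $2T/r_1^2\le\eta$. For $t\le2\tau$, it follows that
$$\mathbb P(|y_t|>\tfrac12)\le\mathbb P(\sigma\le2\tau)+4m\eta\le\tfrac12 .$$
This is (T3).

**Reduction to one dimension.** Fix $|y|\ge\frac12$ and $t\le2T$, and let
$$\Phi(a)=2\max\{1,a_0/a\}^{n/2}\phi_a(y),\qquad\Phi^*(a)=\sup_{0\le s\le\eta}\Phi(a+s).$$
The kernel $P_t$ is even in $w$. By (11) and Lemma F.2, for every $f\ge0$ with $\int f\,d\nu_1=1$ and every $y'$,
$$\int f(w)P_t(w,y',y)\,\nu_1(dw)\le\mathbb E[f(W_t)\Phi(A_t)]. \tag{12}$$

We use three properties of $\Phi$.

1. Both $\Phi(a)$ and $a^{-1/2}\Phi(a)$ increase on $(0,2a_0]$. Their logarithmic derivatives there are at least $-\frac d{2a}+\frac1{8a^2}>0$.
2. $\Phi(2a_0)\le e^{-cdL}\int_{4a_0}^{5a_0}\phi_a(y)\,da$. Indeed, $\phi_{2a_0}(y)/\phi_a(y)\le(5/2)^{m/2}e^{-dL/32}$ on this interval.
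3. For $a\ge a_0$, $\Phi^*(a)\le2(1+\eta/a_0)^{m/2}\phi_{a+\eta}(y)\le4\phi_{a+\eta}(y)$.

**Paths that have not exited.** On $\{\sigma>t\}$ we have $A_t=a:=t/r_1^2\le\eta$ and $W_t=\widetilde W_a$. By Lemma D.3 and property 1, this event contributes at most $2k(a)\Phi(a)\le e^{Cd}\Phi(2a_0)$ to (12).

**Paths that have exited.** On $\{\sigma\le t\}$ we have $A_\sigma\le\eta$. Apply the strong Markov property at $\sigma$, bound its density by $1/(8\tau)$, and change variables to the clock $A_s\le s/L^6$. The contribution is at most
$$\frac1{8\tau}\,\mathbb E_{\pi/2}\int_0^{2T}f(W_s)\Phi^*(A_s)\,ds\le\frac1{8\tau}\int_0^{2T/L^6}\mathbb E_{\pi/2}\big[(r^2f)(\widetilde W_a)\big]\Phi^*(a)\,da .$$
Since $r^2\mu\le2L^6\nu_1$, this is at most
$$\frac{L^6}{4\tau}\int_0^{2T/L^6}k(a)\Phi^*(a)\,da .$$
The part of the integral over $a\le a_0$ is at most $e^{Cd}\Phi(2a_0)$. For $a\ge a_0$, the integrand is at most $C\phi_{a+\eta}(y)$.

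**Conclusion.** Use property 2, together with $e^{Cd-cdL}\le\min\{1,1/\tau\}$ and $5a_0\le T/L^6$. As $f$ was arbitrary,
$$P_t(w,y',y)\le\frac{CL^6}{\tau}\int_0^{3T/L^6}\phi_a(y)\,da .$$
Now (2) gives (T1), and integration in $y$ gives (T2). Finally $G\ge cd/L^3\ge1$. ∎

### D.5 Mixing from Every Starting Point

**Lemma D.5.** *Property 2 of Theorem 5.1 holds.*

*Proof.* The mean time for $W$ to hit $0$ is largest from $\pi$, where it equals $2L^2\mathcal T\le CT/L^2$. Couple $w$ with a stationary copy as follows. Run the two independently until their absolute values meet, keep the absolute values equal until they hit $0$, and then let them move together. They coincide by the time the initially larger one hits $0$.

Let $t_*=C_1T/L^2$ for a large universal $C_1$. With probability at least $\frac78$, the copies meet by time $t_*/2$ and the stationary copy spends at least half of $[t_*/2,t_*]$ in $\{|w|\le1\}$. On this event, $A_{t_*}\ge t_*/(4L^6)\ge12/m$ and $A'_{t_*}\ge12/n$. By Lemma F.2, both fibre coordinates are then conditionally within $o(1)$ of uniform in total variation. Hence $\mathrm{TV}(H_{t_*}(x,\cdot),u)\le\frac14$ for all $x$.

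By symmetry of the heat kernel and Cauchy–Schwarz,
$$H_{2t_*}(x,x')\ge\Big(\int\min\{H_{t_*}(x,\cdot),H_{t_*}(x',\cdot)\}\,du\Big)^2\ge\frac14 .$$
So $H_{2t_*}=\frac14+\frac34H'$ for a Markov kernel $H'$ preserving $u$. By convexity, $\mathrm{KL}(p_t\|u)$ decreases by a factor $\frac34$ over every period of length $2t_*$. Lemmas D.2 and F.1 give $\mathrm{KL}(p_{t_*}\|u)\le CdL^3$. Thus $\mathrm{KL}(p_T\|u)\le CdL^3e^{-cL^2}\le\epsilon^2/4$. ∎

## E Proofs of the Lower Bounds

Besides the kernel of Lemma D.4, we use two thin flows on $\mathbb R^d$. For these, $\mathcal B$ is a point, $m=d$, $T=12/d$ and $\tau=1/(32d)$.

- $P_t=\phi_t$ is $(\sqrt d,1,\tau)$-thin.
- $P_t=\frac1\tau\int_0^\tau\phi_{t+s}\,ds$ is $(d/100,1,\tau)$-thin.

In both cases (T1) follows from (2), and (T2) is immediate. Condition (T3) follows from $\mathbb E|y|^2\le3\tau d=\frac3{32}$.

In each proof we choose $\Lambda$ to be good and to satisfy Lemma C.2. This is possible because these events have probabilities at least $\frac34$ and $\frac12$. If the chosen $\alpha$ exceeds one, the claimed query bound is trivial and any good lattice will do. The geometric and mixing claims follow from Lemmas D.2 and D.5 in the curved case. In the flat case they follow from Lemma F.2 and $\mathrm{KL}(p_T\|u)\le\log\sup H_T$.

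### E.1 Proof of Theorems 5.1 and 5.2

Use the kernel of Lemma D.4 for Theorem 5.1, and the averaged Gaussian flow for Theorem 5.2. For a small universal $c_1$, set
$$\beta=8\epsilon^2\le\frac12,\qquad\theta=\frac{c_1\epsilon_{\rm score}^2\tau^2}{\epsilon^4Z^2T^2},\qquad\alpha=\frac1{G\theta}.$$
The assumptions give $\alpha\ge\epsilon^2/G\ge2^{-m}$.

Take the data whose heat flow is $p^\tau_t$ in (4). Let the estimate equal the true score on $U$ and $s^\tau_t$ elsewhere. By (6), it is uniformly $\epsilon_{\rm score}$-accurate. The same holds after translating both the data and the estimate by any $z$.

By (T3), the translated target gives $U_z$ mass at least $\beta/2=4\epsilon^2$. Hellinger accuracy forces $\sqrt{q^z(U_z)}\ge2\epsilon-\epsilon$ for every $z$. Lemma C.3 therefore gives
$$N+1\ge\frac{\epsilon^2}\alpha=c_1\frac{\epsilon_{\rm score}^2}{\epsilon^2}\cdot\frac{G\tau^2}{Z^2T^2}.$$
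The last factor is at least $cd^2T/L^{28}$ in the curved case, and at least $cd$ in the flat case. ∎

### E.2 Proof of Corollary 5.3

The upper bound follows from Theorem 4.1, since $D\sqrt{dK}\le\ell^6d$ and $D^2\le\ell^{12}dT$.

For the lower bound, multiplying the metric by a constant $\kappa$ multiplies times and squared distances by $\kappa$. It divides $K$ and $\mathrm{err}$ by $\kappa$, and so leaves the sampling problem unchanged.

If $KT\le\ell^{10}$, rescale the torus of Theorem 5.2 by $\kappa=dT/12$. Its diameter is $O(\sqrt{dT})$, which is allowed, and it requires $\Omega(d)$ queries.

Otherwise, let $-C_0d$ be the Ricci bound in Theorem 5.1. Apply that theorem with horizon $KT/(C_0d)$. Then $L\asymp\ell$, so its hypotheses hold. Rescale by $\kappa=C_0d/K$. The result has $\mathrm{Ric}\ge-K$, horizon $T$ and diameter $O(\ell^3\sqrt{d/K})$, and it requires $N+1\ge c\,dKT/\ell^{28}$. ∎

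### E.3 Proof of Theorem 5.4

Use $P_t=\phi_t$ in the flat case and the kernel of Lemma D.4 in the curved case. Let $H_t$ denote the periodization of $P_t$, which is the heat flow of a point mass. Set
$$1-\beta=\frac{\epsilon_{\rm score}^2}{16},\qquad\theta=\frac{c_1\epsilon_{\rm score}^8}{Z^2},\qquad\alpha=\frac1{G\theta}\ge2^{-m}.$$
With $p_t=1-\beta+\beta H_t$, let $\hat s_t$ equal $\nabla\log p_t$ on $U$ and $s^0_t$ elsewhere.

We check that this is an accurate estimate for the point mass itself. Both $H_t$ and $p_t$ solve the heat equation, so
$$\frac d{dt}\mathrm{KL}(H_t\|p_t)=-\frac12\int\Big\|\nabla\log\frac{H_t}{p_t}\Big\|^2H_t\,du .$$
Since $H_t\le p_t/\beta$, we have $\mathrm{KL}(H_t\|p_t)\le\log(1/\beta)$. Combining this with (5),
$$\int_0^T\!\!\int\|\hat s_t-\nabla\log H_t\|^2H_t\,du\,dt\le4\log\frac1\beta+\frac{C\theta Z^2}{(1-\beta)^3}\le\epsilon_{\rm score}^2$$
for small $c_1$.

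By (T3), accuracy in total variation forces $q^z(U_z)\ge\frac14$ for every $z$. Lemma C.3 gives $N+1\ge G\theta/4$, which is the claimed bound in each case. ∎

## F Useful Lemmas

Both lemmas are standard. We include proofs to display the dependence on the dimension.

**Lemma F.1.** *If $\mathrm{Ric}\ge-K$ and $\mathrm{diam}(\mathcal M)\le D$, then for every $p_0$ and $t>0$,*
$$\mathrm{KL}(p_t\|u)\le d\log(e+D^2/t)+2D\sqrt{dK}.$$

*Proof.* By convexity, it suffices to treat $p_t=H_t(x,\cdot)$. For positive $f$, the log-Harnack inequality (Wang, 2010) states that
$$e^{t\Delta/2}\log f(x)\le\log e^{t\Delta/2}f(x')+\frac{K\,\mathrm{dist}(x,x')^2}{2(1-e^{-Kt})},$$
with the usual limit at $K=0$. Take $f=p_t$, and use $K/(1-e^{-Kt})\le K+1/t$. Average over $x'$ in the ball $B(x,\rho)$ and apply Jensen's inequality. This gives
$$\mathrm{KL}(p_t\|u)\le-\log u(B(x,\rho))+\tfrac12\rho^2(K+1/t).$$
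For $\rho\le D$, Bishop–Gromov comparison gives $u(B(x,\rho))\ge(\rho/D)^de^{-D\sqrt{dK}}$. Choose $\rho^2=\min\{D^2,d/(K+1/t)\}$, and use $\log(1+s^2)\le s$ with $s=D\sqrt{K/d}$. ∎

**Lemma F.2.** *For a random lattice $\Lambda\subset\mathbb R^m$ and bounded integrable $f$,*
$$\mathbb E\int_{\mathbb R^m/\Lambda}\Big(\sum_{\lambda\in\Lambda}f(y+\lambda)-\int f\Big)^2dy=\int f^2 .$$
*For large $m$, with probability at least $\frac34$ the lattice is* good*, meaning that:*

- *its nonzero vectors have length at least $\frac12$;*
- *$\mathbb R^m/\Lambda$ has diameter at most $4$;*
- *the heat kernel of $\mathbb R^m/\Lambda$ satisfies $\sup H_a\le(1+10\cdot2^{-m})\max\{1,12/(ma)\}^{m/2}$ for all $a>0$.*

*Proof.* Siegel's (1945) mean value theorem states that $\mathbb E\sum_{\lambda\ne0}\varphi(\lambda)=\int\varphi$ for integrable $\varphi$. Apply it to $\varphi(\lambda)=\int f(y)f(y+\lambda)\,dy$. The sum $\sum_\lambda\varphi(\lambda)$ is the squared $L^2$ norm of the periodization of $f$, and its expectation is $\int f^2+(\int f)^2$. This proves the identity.

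The expected number of nonzero vectors shorter than $\frac12$ is $2^{-m}$.

Next, apply the identity to the indicator of the ball of radius $2$. By Chebyshev's inequality, the expected fraction of the torus that this ball leaves uncovered is at most $2^{-m}$. So it covers more than half with probability at least $1-2^{1-m}$. In that case any two balls of radius $2$ intersect.

Finally, $\sup H_a=\sum_\lambda\phi_a(\lambda)\ge1$ has expectation $1+\phi_a(0)\le1+(e/(ma))^{m/2}$. At $a=12/m$, Markov's inequality gives the stated bound with probability at least $0.9$. The supremum is nonincreasing in $a$. For $a<12/m$, use $\phi_a\le(12/(ma))^{m/2}\phi_{12/m}$. ∎
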